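# Nonextensive random matrix ensembles at fixed entropic index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the nonextensive entropy $S_q$ under a constraint on $\operatorname{tr}V(\mathbf H)$ produces invariant ensembles of $N\times N$ matrices. For polynomial $V$ and $q>1$, they can be normalized only if $q\to1$ as $N$ grows. Here $q>1$ is kept fixed, which forces $V$ to outgrow every power. For even potentials of this kind that are monotone in $|x|$ and regular at infinity, such as $\cosh x-1$, we study $P(\mathbf H)\propto[c+\operatorname{tr}V(\mathbf H)]^{-1/(q-1)}$ in Dyson's three classes, with $c\ge0$ at most polynomial in $N$. For large matrices the rescaled level density follows the arcsine law. The spacings at the two ends of the spectrum become independent, and their limit law depends on $q$ but not on $V$. This law is an explicit deformation of the hard-edge (Bessel) process. Different values of $q$ give different laws, even up to a change of scale. The Bessel process is recovered for $q\to\infty$. For $q\to1$ the rescaled spacings tend to those of the soft-edge (Airy) process.

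## I. Introduction

Invariant ensembles of random matrices can be derived by maximizing Shannon's entropy at a given mean of $\operatorname{tr}V(\mathbf H)$ [1]. Their local fluctuations depend very little on the potential. At a regular free end of the spectrum one finds the Airy process [2,3], and at a rigid wall the Bessel process [4,5].

Toscano, Vallejos and Tsallis [6], and also Bertuola, Bohigas and Pato [7], used instead the entropy
$$S_q=\frac{1-\int d\mathbf H\,P^q}{q-1},$$
with $V(x)=x^2$. For $q>1$ they obtained superpositions of Gaussian ensembles with a random scale. Normalization requires $q-1<2/d$, where $d$ is the dimension of the space of matrices, so $q$ must approach one as $N$ grows. Akemann and Vivo [8] treated the Wishart analogue with a general polynomial potential and pointed out the same obstruction.

We ask what happens when $q>1$ is held fixed and the potential is steep enough for the ensemble to exist at every $N$. The answer is that the spectrum expands until the effective exponent $xV'(x)/V(x)$ at its ends equals $(q-1)d$. The thickness of the confining wall is then comparable to one level spacing, whatever the admissible potential. The edge is neither soft nor hard, and $q$ becomes a parameter of the local statistics.

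Intermediate edges are known in models where a parameter is tuned. One can let a soft edge meet a rigid wall [9], increase the charge of the wall [4,10], or deform a hard edge on the microscopic scale. The last construction, developed for complex matrices by Molag, Silva and Zhang [11] (see also [12]), is the closest to our limit law. In the present problem there is no rigid wall, and neither $V$ nor $q$ depends on $N$.

Section II constructs the ensembles. Section III states the two main theorems and derives the edge law. Its Airy limit is proved in Sect. IV, with two estimates left to the appendices. Section V contains the conclusions.

## II. The fixed-$q$ ensembles

Let $\mathbf H$ be real symmetric, complex Hermitian or quaternion self-dual ($\beta=1,2,4$), with eigenvalues $\varepsilon_1<\dots<\varepsilon_N$. The flat measure induces the weight $|\Delta(\varepsilon)|^\beta$, where $\Delta$ is the Vandermonde determinant. We write
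$$d=N+\frac\beta2N(N-1),\qquad \theta=\frac1{2(q-1)},\qquad U=\operatorname{tr}V(\mathbf H),\qquad R=\max_i|\varepsilon_i|.$$
As in [6], the entropy is maximized over probability densities with a given escort mean,
$$\int d\mathbf H\,UP^q\Big/\int d\mathbf H\,P^q=\sigma^2 .\tag{1}$$
The candidates are the $q$-exponentials
$$P_c(\mathbf H)\propto(c+U)^{-2\theta},\qquad c\ge0.\tag{2}$$

We take $V$ even, continuous and nondecreasing on $[0,\infty)$, with $V(0)=0$ and $V(x)/x^2$ bounded below by a positive constant near zero. Since $V(R)\le U\le NV(R)$, Eq. (2) is normalizable for all large $N$ exactly when $V$ outgrows every power. We call $V$ *admissible* if, in addition, $\phi(t)=\ln V(e^t)$ is $C^2$ for large $t$ and
$$\phi'\to\infty,\qquad \phi''/\phi'^2\to0\qquad(t\to\infty).\tag{3}$$
Examples are $\cosh x-1$, $e^{x^2}-1$ and $e^{\ln^2(1+|x|)}-1$. We assume $d>4\theta+2$, so that $U^{-2\theta-1}$ is integrable at the origin.

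**Proposition.** *Let $V$ be admissible, and let $\sigma^2(c)$ be the escort mean of $P_c$.*

1. *For $\sigma^2=\sigma^2(c)$, the unique maximizer of $S_q$ is $P_c$.*
2. *For $0<\sigma^2<\sigma^2(0)$ there is no maximizer, and every maximizing sequence converges to $P_0$ in $L^1$.*
3. *The threshold $\sigma^2(0)$ grows faster than any power of $N$.*

Thus, for large $N$, every polynomially bounded constraint selects the same ensemble $P_0$. The use of Hölder's inequality below is standard [13], and a similar loss of the optimizer is discussed in [14].

*Proof.* Hölder's inequality gives
$$1\le\int(c+U)P^q\ \Big[\int(c+U)^{-2\theta}\Big]^{q-1},\tag{4}$$
with equality only for $P=P_c$. Under (1) the first factor equals $(c+\sigma^2)\int P^q$. This proves part 1.

Let $\|\cdot\|$ be the norm of $L^q(U\,d\mathbf H)$. Under (1), maximizing $S_q$ means minimizing $\|P\|$. By (4), $\|P\|>\|P_0\|$ for every density $P\neq P_0$.

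To approach this bound, let $B_r$ be the uniform density on $\{R\le r\}$ and put $P=(1-\zeta)P_0+\zeta B_r$. Then
$$\|P\|\le\|P_0\|+\Big[NV(r)\int P^q\Big]^{1/q}.$$
Given $r_1>0$, choose $\zeta>0$ so small that the escort mean exceeds $\sigma^2$ at $r=r_1$. As $r\to0$ we have $\int P^q\to\infty$, so the escort mean tends to zero. Hence (1) holds for some $r<r_1$, and there
$$\|P\|\le\|P_0\|+[NV(r_1)/\sigma^2]^{1/q}\|P\|.$$
Letting $r_1\to0$ shows that the infimum is $\|P_0\|$. It is not attained, because $P_0$ violates (1).

Along a maximizing sequence, $\|P\|\to\|P_0\|$ while $\|(P+P_0)/2\|\ge\|P_0\|$. Uniform convexity gives $\|P-P_0\|\to0$, and Hölder's inequality gives convergence in $L^1$. This proves part 2. Part 3 is proved in Sect. III C. ∎

## III. The limit of large matrices

We use four known facts, for fixed $\beta$ and $\alpha>0$. Convergence of sequences always means joint convergence in law of finitely many terms.

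* **(F1)** For $M$ ordered positive variables with density proportional to $|\Delta(\lambda)|^\beta\prod\lambda_i^{\beta(\alpha+1)/2-1}e^{-\beta\lambda_i/2}$, the $M\lambda_k$ converge as $M\to\infty$ to the Bessel process $0<\Lambda_1<\Lambda_2<\cdots$ of parameter $\alpha$ [4].
* **(F2)** For $M$ ordered variables in $(0,1)$ with density proportional to $|\Delta(x)|^\beta\prod[x_i(1-x_i)]^{\beta(\alpha+1)/2-1}$, the $M^2x_k$ have the same limit [5].
* **(F3)** As $s\to\infty$, $\ln\Pr(\Lambda_1>s)=-\beta s/2+O(\sqrt s)$ [15].
* **(F4)** As $\alpha\to\infty$, the variables $(\Lambda_k-\alpha^2/4)/(\alpha/2)^{4/3}$ converge to the Airy process $a_1<a_2<\cdots$ [4,10]. This is the Dirichlet spectrum of $-\partial_x^2+x+(2/\sqrt\beta)B'(x)$ on the half-line, where $B'$ is white noise [2].

Let $\Pi_\infty$ be the law of $\xi_k=\beta\Lambda_k/2$ for $\alpha=1+2/\beta$. For $q>1$ define
$$d\Pi_q=\frac{Z^{-\theta}}{C_q}\,d\Pi_\infty,\qquad Z=1+\sum_{k\ge1}e^{-\xi_k/\theta},\tag{5}$$
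where $C_q$ is the normalization. We shall see that $Z$ is finite almost surely.

With $L=\varepsilon_N-\varepsilon_1$, the spacings at the two edges of the spectrum are measured by
$$\xi_k^-=\frac dL(\varepsilon_{1+k}-\varepsilon_1),\qquad \xi_k^+=\frac dL(\varepsilon_N-\varepsilon_{N-k}).$$
Let $\eta$ be the fraction of $U$ contributed by the positive eigenvalues.

**Theorem 1.** *Fix $q>1$ and an admissible $V$. Let $\mathbf H$ have law $P_c$, with $c\ge0$ bounded by a power of $N$. As $N\to\infty$:*

1. *The triple $(\xi^-,\xi^+,\eta)$ converges to $\Pi_q\otimes\Pi_q\otimes\mathrm{Beta}(\theta,\theta)$.*
2. *The empirical distribution of the $\varepsilon_i/R$ converges in probability to the density $1/(\pi\sqrt{1-x^2})$. If $\phi''\to\infty$, then $R$ can be replaced by a deterministic sequence.*

**Theorem 2.** *For each $\beta=1,2,4$:*

1. *As $q\to\infty$, $\Pi_q\to\Pi_\infty$ in total variation.*
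2. *The laws of $\xi_1$ under $\Pi_q$, $1<q\le\infty$, are pairwise different, even up to a change of scale.*
3. *As $q\downarrow1$, under $\Pi_q$,*
$$\Big[\frac{32(q-1)^2}{\beta}\Big]^{1/3}(\xi_k)_{k\ge1}\ \longrightarrow\ (a_{k+1}-a_1)_{k\ge1}.$$

To prove Theorem 1 we compare $P_c$ with the auxiliary ensemble $P_*\propto V(R)^{-2\theta}$. Put
$$x_k=\frac{\varepsilon_{k+1}-\varepsilon_1}{L}\quad(1\le k\le M=N-2),\qquad b=\frac L{2R}\in(0,1].$$
For either sign of $\varepsilon_1+\varepsilon_N$, the flat measure becomes a constant times
$$R^{d-1}dR\ \ b^{d-2}db\ \ |\Delta(x)|^\beta\prod_k[x_k(1-x_k)]^\beta dx_k.\tag{6}$$
Under $P_*$, therefore, $R$, $b$, the sign and the vector $x$ are independent. Let $\tau=\pm(1-b)d$, with the sign of $\varepsilon_1+\varepsilon_N$. Its density tends to $e^{-|\tau|}/2$. We examine $x$ and $R$ in turn.

### A. The shape of the spectrum

By (F2) and $d\sim\beta M^2/2$, each of $\xi^\pm$ converges under $P_*$ to $\Pi_\infty$. We also need their independence and a bound on their tails.

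Let $G_0=\sum_k(1-x_k)^{-1}$. Integration by parts in (6), with the vector field $\sum x_k\partial_k$, gives
$$\beta\langle G_0\rangle=M(1+2\beta)+\frac\beta2M(M-1),\qquad \beta\operatorname{Cov}(F,G_0)=\Big\langle\sum_kx_k\partial_kF\Big\rangle .\tag{7}$$
The first identity and symmetry imply
$$\Big\langle\sum_{k\le M}1/\xi_k^\pm\Big\rangle=O(1).\tag{8}$$
By Fatou's lemma, $\sum1/\xi_k$ has finite mean under $\Pi_\infty$. In particular $Z<\infty$.

The density of the ordered $x_k$ is a product of one-variable factors and log-concave functions of the differences $x_j-x_i$. It is therefore log-supermodular, and increasing functions of $x$ have nonnegative covariance (the FKG inequality [16]).

We now use an argument of Newman [17]. Let $F$ and $G$ be functions of $(\xi^-_k)_{k\le l}$ and $(\xi^+_k)_{k\le l}$ respectively, both $C^1$ with compact support in $(0,\infty)^l$. Put $F_0=\sum_{k\le l}\ln x_k$. For a constant $C$ independent of $N$,
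$$|\partial_kF|\le C\,\partial_kF_0,\qquad|\partial_kG|\le (C/d)\,\partial_kG_0 .$$
Thus $CF_0\pm F$ and $(C/d)G_0\pm G$ are increasing. Adding the FKG inequalities in pairs and using (7), we get
$$|\operatorname{Cov}(F,G)|\le\frac{C^2}d\operatorname{Cov}(F_0,G_0)=\frac{C^2l}{\beta d}\to0.$$
So $(\xi^-,\xi^+)$ converges under $P_*$ to $\Pi_\infty\otimes\Pi_\infty$.

### B. The size of the spectrum

Under $P_*$, the variable $t=\ln R$ has density $\varrho(t)\propto e^{td-2\theta\phi(t)}$. For any $t_1$, the mass of $(-\infty,t_1]$ is exponentially small in $d$ compared with that of $[t_1+1,t_1+2]$. Hence $t\to\infty$ in probability.

Choose $t_0$ so that $\phi'>0$ and $|\phi''|/\phi'^2\le1/2$ on $[t_0,\infty)$. Set $u=2\theta\phi'/d$ and $g(u)=(1-u)/(1+u)^2$. Then $\varrho'=(1-u)\varrho\,d$ and $|g'(u)|\le3/u^2$.

For large $d$ we have $u(t_0)<1$, so the integral of $(g(u)\varrho)'$ over $[t_0,\infty)$ is negative. It follows that
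$$\int_{t_0}^\infty\Big(\frac{1-u}{1+u}\Big)^2\varrho\,dt\le\frac3{2\theta}\int_{t_0}^\infty\frac{|\phi''|}{\phi'^2}\,\varrho\,dt\to0 .$$
This proves that, in probability,
$$\frac{\phi'(\ln R)}d\to\frac1{2\theta}=q-1.\tag{9}$$

Condition (3) says that $(1/\phi')'\to0$. It has three consequences.

First, $\phi(t-y/\phi'(t))-\phi(t)\to-y$ locally uniformly in $y$. With (9), this gives, in probability and locally uniformly,
$$\frac{V(R(1-2y/d))}{V(R)}\to e^{-y/\theta}.\tag{10}$$

Second, $1/\phi'(t-s)\le1/\phi'(t)+s/2$ for $t\ge t_0+1$ and $0\le s\le1$. Integrating, and using $1-s\le e^{-s}$, we find
$$\frac{V(R(1-s))}{V(R)}\le\Big[1+\frac s2\phi'(\ln R)\Big]^{-2}.\tag{11}$$

Third, $\ln\phi'=o(\phi)$. By (9), $V(R)$ exceeds any fixed power of $N$ with probability tending to one. In particular $c/V(R)\to0$.

### C. The edge law

The density of $P_c$ with respect to $P_*$ is proportional to
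$$\Big[\frac{V(R)}{c+U}\Big]^{2\theta}\le1.\tag{12}$$
Suppose that $\tau>0$, the other case being symmetric. With $\xi_0^\pm=0$,
$$\frac{\varepsilon_{N-k}}R=1-\frac{2b\xi_k^+}d,\qquad-\frac{\varepsilon_{1+k}}R=1-\frac{2(\tau+b\xi_k^-)}d .$$
Equation (10) applies to the terms of $U/V(R)$ with $k\le l$, at both edges. By (9) and (11), with probability tending to one, the remaining terms add up to at most a constant times
$$\sum_\pm\sum_{l<k\le M}(\xi_k^\pm)^{-2}\le\frac1l\sum_\pm\Big(\sum_{k\le M}1/\xi_k^\pm\Big)^2.$$
By (8) this is small in probability for large $l$, uniformly in $N$.

Hence, jointly with $(\xi^-,\xi^+,\tau)$, the positive and negative eigenvalues contribute $Z_+$ and $e^{-\tau/\theta}Z_-$ to the limit of $U/V(R)$. Here $Z_\pm=Z(\xi^\pm)$.

The weight (12) is bounded and has a positive limit, so we may pass to the limit under $P_c$. For both signs of $\tau$, the limiting density with respect to $\Pi_\infty\otimes\Pi_\infty\otimes d\tau$ is proportional to
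$$\big(e^{\tau/2\theta}Z_++e^{-\tau/2\theta}Z_-\big)^{-2\theta}=Z_+^{-\theta}Z_-^{-\theta}\,[\eta(1-\eta)]^\theta,$$
where $\eta/(1-\eta)=e^{\tau/\theta}Z_+/Z_-$. At fixed $\xi^\pm$ we have $d\tau=\theta\,d\eta/[\eta(1-\eta)]$. The law factorizes as claimed in part 1 of Theorem 1.

The mean of (12) tends to a positive number. Therefore
$$P_c\le CP_*\tag{13}$$
with $C$ independent of $N$, and every convergence in probability under $P_*$ also holds under $P_c$. The Jacobi variables $x_k$ obey the arcsine law on $(0,1)$ [18], and $b\to1$. This gives the level density.

If $\phi''\to\infty$, the Brascamp–Lieb inequality [19] bounds the variance of $\ln R$ under $P_*$, conditioned on $\ln R>t_1$, by $1/(2\theta\inf_{t>t_1}\phi'')$. Since $t_1$ is arbitrary, the ratio of $R$ to its median tends to one. Theorem 1 is proved. ∎

The escort density of $P_0$ is proportional to $U^{-2\theta-1}$, which is (2) with $c=0$ and $\theta$ replaced by $\theta+1/2$. By (13) and Sect. III B, under this density $U\ge V(R)$ exceeds any fixed power of $N$ with probability tending to one. So its mean $\sigma^2(0)$ outgrows every power, which completes the Proposition.

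*Remark.* The same edge law holds for matrices uniform in the Schatten ball $\operatorname{tr}|\mathbf H|^p\le1$, provided $p/d\to q-1$. Integrating $R$ out of (6) leaves the weight $(\sum|\varepsilon_i/R|^p)^{-d/p}\le1$, and the calculation above applies to it. For fixed $p$ see [20].

### D. Dependence on $q$

The quantity $Z^\theta$ is the $\ell^{2(q-1)}$ (quasi)norm of $(1,e^{-\xi_1},e^{-\xi_2},\dots)$. It decreases strictly to one as $q$ increases to infinity. So $C_q$ increases strictly to $C_\infty=1$, and part 1 of Theorem 2 follows by bounded convergence.

The FKG property survives weak limits. Under $\Pi_\infty$, conditioning on $\xi_1>s$ therefore cannot increase the mean of $\sum1/\xi_k$. On that event,
$$Z-1\le\Big(\sup_{y>s}ye^{-y/\theta}\Big)\sum_k1/\xi_k .$$
Thus $Z\to1$ in conditional probability as $s\to\infty$, and
$$\lim_{s\to\infty}\frac{\Pi_q(\xi_1>s)}{\Pi_\infty(\xi_1>s)}=\frac1{C_q}.\tag{14}$$
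By (F3), all these tails have the form $e^{-s+O(\sqrt s)}$. The exponential rate rules out a nontrivial change of scale, and (14) then determines $q$. This proves part 2.

## IV. The limit $q\to1$

We realize $\Pi_q$ as the edge of a gas pushed against an exponential wall. The number of particles tends to infinity before the strength of the wall does, so universality theorems for a fixed potential [3,21] do not apply directly.

We compare this gas with a Laguerre gas, uniformly in the number of particles. The change of variables follows the idea of [21,22]. The coupling by a common noise is of the kind used for Dyson's Brownian motion [23].

### A. Two gases

Define $n$ by $\theta=\beta n^2/2$, so that $q\downarrow1$ means $n\to\infty$, and put $\gamma=\theta/N$. Consider the following laws of $N$ ordered particles:
$$\mu(y)\propto|\Delta(y)|^\beta\prod_ie^{-W(y_i)},\qquad W(y)=\beta n\sqrt\pi\,e^{-y}+\gamma y,\qquad y_i\in\mathbb R,$$
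$$\nu(x)\propto|\Delta(x)|^\beta\prod_ix_i^{\beta n}e^{-\gamma x_i},\qquad x_i>0 .$$

In $\mu$, put $\xi_k=\theta(y_{k+1}-y_1)$ and integrate over $y_1$. The resulting density is proportional to
$$\Big(1+\sum_{k<N}e^{-\xi_k/\theta}\Big)^{-\theta}|\Delta(\xi)|^\beta\prod_{k<N}\xi_k^\beta e^{-\xi_k/N}.$$
Without the first factor, this law tends to $\Pi_\infty$ by (F1), and integration by parts gives $\beta\langle\sum1/\xi_k\rangle=(N-1)/N$. The tail estimate of Sect. III C therefore applies. So the spacings of $\mu$ tend to $\Pi_q$ as $N\to\infty$.

Under $\nu$, the $n^2x_k$ tend to the Bessel process with $\alpha=2n-1+2/\beta$. By (F4), when $N\to\infty$ and then $n\to\infty$,
$$n^{2/3}(x_k-1)\to a_k.\tag{15}$$
Since $(2n)^{2/3}/\theta=[32(q-1)^2/\beta]^{1/3}$, it suffices to prove that, in the same order of limits,
$$(2n)^{2/3}y_k\to a_k.\tag{16}$$

From now on $n$ is large, and $N\ge n^{18}$ is sufficiently large in terms of $n$. The norm $\|\cdot\|_p$ is the $p$th root of the $p$th absolute moment. Constants in $\lesssim$ and $\asymp$ depend only on $\beta$ and $p$.

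### B. The change of variables

Let $D(v)=e^{-v^2}\int_0^ve^{t^2}dt$ be Dawson's integral, and set
$$\rho_0(x)=\frac{\sqrt{x-1}}{\pi x}\quad(x>1),\qquad\rho_1(y)=\frac2\pi D(\sqrt y)\quad(y>0).$$
The Stieltjes transform of $\rho_0$ is
$$m(z)=\int\frac{\rho_0(x)\,dx}{z-x}=-\frac1{1+\sqrt{1-z}} .$$
The Laplace transform of $\rho_1$ is $1/[\sqrt{\pi s}\,(1+s)]$, so its Stieltjes transform is $-\sqrt\pi\,e^{-z}\operatorname{erfc}\sqrt{-z}$. Taking real parts on the cuts gives
$$\mathrm{p.v.}\!\int\frac{\rho_0(x')\,dx'}{x-x'}=-\frac1x,\qquad\mathrm{p.v.}\!\int\frac{\rho_1(y')\,dy'}{y-y'}=-\sqrt\pi\,e^{-y}.\tag{17}$$

Let $y=T(x)$ be the increasing map that carries $\rho_0$ to $\rho_1$. Since $D'=1-2vD$, it is given by
$$v_0-\arctan v_0=v_1-D(v_1),\qquad v_0=\sqrt{x-1},\quad v_1=\sqrt y.$$
Both sides are odd and analytic, with positive derivatives for positive arguments. Their leading terms are $v_0^3/3$ and $2v_1^3/3$. Taking cube roots shows that $T$ is analytic near $[1,\infty)$, with $T'>0$, $T(1)=0$ and $T'(1)=2^{-2/3}$.

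At infinity, in a narrow sector, $D$ and $\arctan$ are bounded. There $T$ is analytic and $T(z)=z+O(|z|^{1/2})$. By Cauchy's estimates and compactness, we can fix $0<\delta<1/5$ so that $T$ is analytic near the convex sector
$$\Omega=\{1-2\delta+re^{i\vartheta}:r\ge0,\ |\vartheta|\le\delta\}$$
and satisfies on it
$$\operatorname{Re}T'\gtrsim1,\qquad|T'-1|\lesssim|z|^{-1/2},\qquad|T''|\lesssim|z|^{-3/2}.$$

With brackets denoting divided differences, define
$$K(x,z)=\frac1{T'(x)(x-z)}-\frac1{T(x)-T(z)}=-\frac{T[x,x,z]}{T'(x)\,T[x,z]} .$$
We have $\operatorname{Re}T[x,z]\gtrsim1$ and $T[x,x,z]=\int_0^1(1-t)T''(x+t(z-x))\,dt$. Hence
$$|K(x,z)|\lesssim|x|^{-1/2}(|x|+|z|)^{-1},\qquad x,z\in\Omega.\tag{18}$$
From (17) we obtain, for $x>1$,
$$\int K(x,z)\rho_0(z)\,dz=\sqrt\pi\,e^{-T(x)}-\frac1{xT'(x)}.\tag{19}$$
By analytic continuation this also holds for $1-\delta\le x\le1$.

To keep the particles inside $\Omega$ we introduce a cutoff. Put $y_*=T(1-\delta)<0$ and
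$$J(y)=\Big[\frac1{y-y_*}-\frac2{|y_*|}\Big]_+^3\qquad(y>y_*).$$
This function is convex and vanishes for $y\ge y_*/2$. Let $\tilde\nu\propto e^{-J(T(x_1))}\nu$ on $\{x_1>1-\delta\}$.

By (15), the normalizing factor tends to one. So $\tilde\nu\le2\nu$, and (15) also holds for $\tilde\nu$. All moments of $J'(T(x_1))$ under $\tilde\nu$ are bounded, because $|J'|^pe^{-J}$ is bounded.

Let $x$ have law $\tilde\nu$ and put $X_i=T(x_i)$. The law of $X$ is proportional to $e^{A(X)-J(X_1)}\mu(X)$, where
$$A=-\beta\sum_{i<j}\ln T[x_i,x_j]+\sum_i\big[\beta n\ln x_i-\gamma x_i-\ln T'(x_i)+W(X_i)\big].$$
Differentiation and (19) give
$$\frac{\partial A}{\partial X_i}=\beta\Big[\sum_jK(x_i,x_j)-n\int K(x_i,z)\rho_0(z)\,dz\Big]+(2-\beta)K(x_i,x_i)+\gamma\Big[1-\frac1{T'(x_i)}\Big].\tag{20}$$
Thus $X$ differs from the gas $\mu$ by the residual force $f=\nabla[A-J(X_1)]$.

### C. The residual force

Put $s(z)=\sum_i(z-x_i)^{-1}$ and $h(r)=-s(-r)$. Appendix A proves the following bounds under $\nu$, and they carry over to $\tilde\nu$. For $r\ge1/2$,
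$$\|h(r)\|_p\lesssim nr^{-1/2}.\tag{21}$$
For $1/2\le|z|\le N/n^2$,
$$\|s(z)-nm(z)\|_p\lesssim\begin{cases}|z|^2/|\operatorname{Im}z|^3,&z\notin\mathbb R,\\1/|z|,&z<0.\end{cases}\tag{22}$$

Under $\tilde\nu$ it follows that $\|s-nm\|_p\lesssim1/|z|$ on the part of $\Gamma=\partial\Omega$ with $|z|\le n^{16}$. Only the vertex needs comment. On the disc of radius $\delta/2$ about the vertex, $s-nm$ is analytic, so $\ln\|s-nm\|_p$ is subharmonic. On the boundary circle it has an integrable majorant, by (22). It is therefore bounded above on a smaller disc.

Define
$$\Phi=1+|J'(X_1)|+\int_{\Gamma,\ |z|\le n^{16}}|s-nm|\,|dz|,\qquad\Psi=\sum_ix_i^{-3/4}.$$
Then $\|\Phi\|_p\lesssim\ln n$. Since $\Psi\lesssim\int_1^\infty r^{-3/4}h(r)\,dr$, we also have $\|\Psi\|_p\lesssim n$.

By Cauchy's formula, the first bracket in (20) equals
$$\frac1{2\pi i}\int_\Gamma K(x_i,z)\,[s(z)-nm(z)]\,dz .$$
For $|z|\le n^{16}$ we use (18) in the form $|K|\lesssim x_i^{-3/2}$. For larger $|z|$ we use $|K|\lesssim(x_i|z|)^{-3/4}$ and $|s(z)|\lesssim h(|z|)$. By (21), this outer part has mean $O(n\cdot n\cdot n^{-4})$ after summation over $i$. The last terms of (20) have absolute sum $\lesssim\gamma N^{1/3}\Psi^{2/3}$, whose mean is smaller still. Consequently
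$$|f_i|\lesssim\Phi\,x_i^{-3/2}+e_i,\qquad e_i\ge0,\qquad\Big\langle\sum_ie_i\Big\rangle\lesssim n^{-2}.\tag{23}$$

We also need rough positions of the particles. Let $\mathcal G$ be the event that $h(r)/(n|m(-r)|)$ lies in $[1/2,2]$ for all $r=1,2,4,\ldots$ up to $n^{16}$. By (22) and Markov's inequality, $\Pr(\mathcal G^c)\lesssim n^{-p}$ for every $p$. On $\mathcal G$ we have $h(r)\asymp nr^{-1/2}$ for all $1\le r\le n^{16}$.

The number $\mathcal N(r)$ of particles in $(0,r]$ satisfies, for $B\ge1$,
$$\mathcal N(r)\le2r\,h(r),\qquad\mathcal N(Br)\ge r\,[h(r)-2h(Br)].$$
Taking for $B$ a large constant, we conclude that on $\mathcal G$
$$x_j\asymp(1+j/n)^2,\qquad j\le n^3.\tag{24}$$

### D. Comparison of the edges

Appendix B constructs a coupling of $X$ with a configuration $Y$ of law $\mu$. If $w_i$ denotes $X_i-Y_i$ truncated to $[-1,1]$, this coupling satisfies
$$\langle Q\rangle\lesssim\Big\langle\sum_i|f_i||w_i|^3\Big\rangle,\qquad Q=n\sum_ie^{-X_i}w_i^4+\sum_{i<j}\frac{(w_i^2-w_j^2)^2}{(|X_i-X_j|+2)^2}.\tag{25}$$

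The first sum in $Q$ controls only the particles near the wall. The second extends this control outward. With $\kappa_j=n(1+j/n)^{-3}$, we claim that on $\mathcal G$
$$\sum_{j\le n^3}\kappa_jw_j^4\lesssim Q.\tag{26}$$
For the terms with $j\le n$ this is immediate from (24). For the others, start from
$$jw_j^4\le2\sum_{i\le j}(w_j^2-w_i^2)^2+2\sum_{i\le j}w_i^4 .$$
Divide by $j^4$ and sum over $n<j\le n^3$. For large $n$ we have $\sum_{j>n,\,j\ge i}j^{-4}\le\frac25\max(i,n)^{-3}$. Therefore
$$\frac15\sum_{n<j\le n^3}\frac{w_j^4}{j^3}\le2\sum_{n<j\le n^3}\sum_{i<j}\frac{(w_j^2-w_i^2)^2}{j^4}+\frac4{5n^3}\sum_{i\le n}w_i^4 .$$
In the double sum, $|X_i-X_j|+2\lesssim(j/n)^2$ by (24). So $n^4$ times the right side is $\lesssim Q$, which proves (26).

Let $\mathcal E$ be the mean of $\mathbf 1_{\mathcal G}\sum_{j\le n^3}\kappa_jw_j^4$, and insert (23) into (25). The terms $e_i$ contribute $O(n^{-2})$. So does the event $\mathcal G^c$, since $\sum x_i^{-3/2}\lesssim\Psi$. On $\mathcal G$, Eq. (24) gives
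$$x_j^{-3/2}\lesssim\kappa_j/n\quad(j\le n^3),\qquad\sum_{j>n^3}x_j^{-3/2}\lesssim n^{-3}\Psi .$$
Using $\sum\kappa_j\lesssim n^2$ and Hölder's inequality, we arrive at
$$\mathcal E\lesssim\big(n^{-2}\langle\Phi^4\rangle\big)^{1/4}\mathcal E^{3/4}+n^{-2}\ln n .$$
Hence $\mathcal E\lesssim n^{-2}\ln^4n$, and $\langle w_k^4\rangle\lesssim n^{-3}\ln^4n$ for $k\le n$.

Because $3/4>2/3$, it follows that $n^{2/3}(X_k-Y_k)\to0$ in probability. Finally, (15) and $T'(1)=2^{-2/3}$ give $(2n)^{2/3}X_k\to a_k$. This proves (16) and completes Theorem 2. ∎

## V. Conclusions

The restriction $q\to1$ found in [6–8] comes from the polynomial growth of the potential. For admissible faster potentials the large-$N$ limit exists at every fixed $q>1$. When $\phi''\to\infty$, as for $\cosh x-1$, the level density is self-averaging, in contrast with the quadratic ensembles with power-law tails. By (13), the relative positions of the levels obey every weak law of large numbers that holds for the Jacobi ensemble (6).

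The entropic index survives at the edges. Through (9) it fixes the thickness of the wall in units of the level spacing. The resulting laws $\Pi_q$ are independent of $V$ and connect the Airy and Bessel statistics.

We have not treated values of $c$ that outgrow every power of $N$, nor found closed formulas for the correlation functions of $\Pi_q$. For $\beta=2$, the integrable structures of [11,12] may be relevant to the latter problem.

## Appendix A: Fluctuations of the Laguerre gas

We prove (21) and (22) from moments of the loop equation, in the manner of [24]. Let $\psi(x)=x/(z-x)$, with $z\notin[0,\infty)$. Integration by parts under $\nu$ gives
$$\langle\mathcal LF\rangle=-\Big\langle\sum_i\psi(x_i)\,\partial_iF\Big\rangle,\tag{A1}$$
where
$$\mathcal L=\frac\beta2\,(zs^2+2ns+n^2)-\gamma zs+\Big(\frac\beta2-1\Big)zs' .$$

At $z=-r$ we have $|zs'|\le h$, so $-\mathcal L\ge\frac\beta2(rh^2-n^2)$. The choice $F=h^k$ yields
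$$r\langle h^{k+2}\rangle\le\Big(n^2+\frac{2k}{\beta r}\Big)\langle h^k\rangle .$$
Induction on even $k$ proves (21).

Now let $r=|z|\in[1/2,N/n^2]$, $h=h(r)$ and $\omega=r/\operatorname{dist}(z,[0,\infty))\ge1$. Then $\gamma r\le\beta/2$, and $|z-x|\ge(x+r)/(3\omega)$ for $x\ge0$. It follows that
$$|\gamma zs|+|zs'|\lesssim\omega^2h,\qquad\sum_i|\psi(x_i)||\partial_i\mathcal L|\lesssim\omega^4(h^2+nh/r).$$
Take $F=\mathcal L^{k-1}\bar{\mathcal L}^k$ in (A1). Hölder's inequality and (21) give $\|\mathcal L\|_{2k}^2\lesssim\omega^4n^2/r$. Therefore
$$\|zs^2+2ns+n^2\|_p\lesssim\omega^2nr^{-1/2}.$$

This polynomial factorizes as
$$(s-nm)\,\big[zs+n(1+\sqrt{1-z})\big].$$
For nonreal $z$, the imaginary parts of $zs$ and $\sqrt{1-z}$ both have the sign opposite to that of $\operatorname{Im}z$. The bracket therefore has modulus at least
$$n\,|\operatorname{Im}\sqrt{1-z}|\gtrsim n\,|\operatorname{Im}z|\,r^{-1/2},$$
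while $\omega\le r/|\operatorname{Im}z|$. For negative $z$, the bracket is at least $n\sqrt r$ and $\omega=1$. This proves (22).

## Appendix B: The coupling

Here $n$ and $N$ are fixed. Write $\mu\propto e^{-E}$, with
$$E(y)=\sum_iW(y_i)+\sum_{i<j}g(y_j-y_i),$$
where $g(t)=-\beta\ln t$ for $t>0$ and $g(t)=\infty$ otherwise.

We first remove the singularities. For small $\zeta>0$, continue $g$ to the left of $\zeta$ by its second-order Taylor polynomial. Continue $J$ to the left of $y_*+\zeta$ by its tangent line. Extend $A$ to $\mathbb R^N$ by composing each variable with a smooth nondecreasing function, of bounded first and second derivatives, that is the identity on $[y_*,\infty)$ and stays above $T(1-2\delta)$. Then $E$ and $J$ are finite and convex, and $\nabla A$ is smooth and bounded.

Consider the stationary diffusions
$$dX=(-\nabla E+f)(X)\,dt+\sqrt2\,dB,\qquad dY=-\nabla E(Y)\,dt+\sqrt2\,dB,$$
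driven by the same Brownian motion. Their one-time laws are proportional to $e^{-E+A-J(X_1)}$ and $e^{-E}$. The difference $u=X-Y$ is differentiable in time.

Define $G$ by $G(0)=0$ and $G'(u_i)=w_i^3$, so that $0\le G(u_i)\le|u_i|$. Then
$$\begin{aligned}\frac{d}{dt}\sum_iG(u_i)={}&\sum_if_iw_i^3-\sum_i[W'(X_i)-W'(Y_i)]\,w_i^3\\&-\sum_{i<j}[g'(X_j-X_i)-g'(Y_j-Y_i)]\,(w_j^3-w_i^3).\end{aligned}$$

Within distance one of $X_i$ we have $W''\gtrsim ne^{-X_i}$. By convexity, each term of the second sum is $\gtrsim ne^{-X_i}w_i^4$.

Within distance two of $X_j-X_i$ we have $g''\ge\beta(|X_j-X_i|+2)^{-2}$. The difference $w_j-w_i$ is zero or has the sign of $u_j-u_i$, and its modulus is at most $\min(|u_j-u_i|,2)$. Moreover,
$$(w_j-w_i)(w_j^3-w_i^3)\ge\tfrac34(w_j^2-w_i^2)^2 .$$
Thus the second and third sums together are $\gtrsim Q$.

Take expectations and average over a time interval $[0,t]$. By stationarity of the marginals, the left side contributes $O(1/t)$. The time-averaged laws of $(X,Y)$ have fixed marginals and are therefore tight. Any limit point as $t\to\infty$ is a coupling that satisfies (25) for the regularized laws.

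Finally let $\zeta\to0$. The regularized $g$ and $J$ increase to the original ones, so both marginals converge in total variation. The forces are bounded in $L^2$, because $|J'|^2e^{-J}$ is bounded uniformly in $\zeta$. Along a weakly convergent subsequence of couplings, the right side of (25) therefore converges. The left side is lower semicontinuous, since $Q$ is continuous and nonnegative. This proves (25).
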